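\documentclass[english]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem*{theorem*}{Theorem}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\theoremstyle{definition}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{example}{\textbf{Example}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\op}{\mathsf{op}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
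\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\dv}{div}

\title{Dimension-Free Stability of Diffusion Models across Noise Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adding Gaussian noise brings two distributions closer together. We prove a dimension-free converse. For any two log-concave distributions on $\R^d$, the KL divergence after adding noise of variance $v$ satisfies
$$\KL(v_1)\le (v_1/v_0)^2\,\KL(v_0)^{1-\theta}\,\KL(v_2)^{\theta},\qquad \theta=\frac{v_1-v_0}{v_2-v_0},$$
for all $0<v_0<v_1<v_2$, and the exponent is optimal. The score error obeys the same inequality, and both statements extend to distributions with Lipschitz scores.

We give three consequences for diffusion models. First, every mixture of $H$ log-concave distributions has non-uniform Lipschitz constant $O(\log d\,\log(dH))$, so DDPM samples it in $\widetilde O(\sqrt d/\varepsilon)$ steps. This proves a conjecture of Jiao, Zhou and Li for such mixtures of polynomial size. We also show that the conjecture is false in general. Second, for a target with Lipschitz scores, a Lipschitz model that is accurate at one noise level and nearly self-consistent remains accurate at lower noise levels, at a cost polynomial in $d$. Third, we determine the price of noisy training data. If the noise variance in $n$ samples is $\rho$ times the desired level, the worst-case minimax rate over classes of $e^m$ log-concave distributions, $m\le d$, is $d\,(m/(nd))^{1/\rho}$ up to logarithmic factors.
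\end{abstract}

\section{Introduction}
A diffusion model \citep{ho2020} connects a target distribution $\mu$ on $\R^d$ to noise through two processes:
\begin{itemize}
\item[(1)] a forward process, which turns $X_0\sim\mu$ into $X_v=X_0+\sqrt v\,Z$ with $Z\sim\cN(0,I_d)$; and
\item[(2)] a reverse process, which lowers the noise level $v$ using estimates of the scores $\nabla\log p_{X_v}$.
\end{itemize}
Given accurate scores, the DDPM sampler needs $\widetilde O(d/\varepsilon)$ steps on essentially any target \citep{chen2023,benton2024,liyan2025}. \citet{jiao2025} reduced this to $\widetilde O(L\sqrt d/\varepsilon)$, where $L$ is a \emph{non-uniform Lipschitz constant} that bounds the rescaled Jacobian of the score with high probability. A constant of the same kind governs the high-accuracy sampler of \citet{chen2026}.

These guarantees rest on two hypotheses. The first is that $L$ is small. \citet{jiao2025} verified this for Gaussians, mixtures of spherical Gaussians and product distributions, and conjectured that $L$ is polylogarithmic for every distribution with a density. The second is that the scores are accurate at all noise levels. If the training data are themselves noisy, the low levels cannot be trained directly. One remedy is to extrapolate to them with a consistency loss \citep{daras2023,lai2023,daras2024}. This is known to identify the target when the loss is exactly zero, but we are not aware of a bound for nonzero loss that is polynomial in $d$.

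The two hypotheses can fail for the same reason. A mixture has a large $L$ if two of its components separate abruptly as noise is removed. Extrapolation breaks down if the model and the truth do so. We therefore ask:
\begin{itemize}
\item[] \emph{How fast can two distributions on $\R^d$ move apart as Gaussian noise is removed, and when is the answer independent of $d$?}
\end{itemize}
Some assumption is needed. Take the uniform laws on the points of $\{\pm a\}^d$ with an even, respectively odd, number of minus signs. The difference of their noisy densities factorizes, so their total variation distance at level $v$ is $(1-2\PP(\cN(0,v)>a))^d$. For $a^2=2\log d$, this is $1-o(1)$ at $v=1$ and $\exp(-d^{1/2-o(1)})$ at $v=2$.

\paragraph{Main contributions.}
Our main result shows that Lipschitz scores rule out this behavior. Here is its simplest case; the general statement is in Section~\ref{sec:theory}.
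\begin{theorem*}[Informal]
For two log-concave distributions in any dimension, the KL divergence and the score error are log-convex functions of the noise variance, up to a factor that depends only on a ratio of noise levels.
\end{theorem*}
The KL divergence at level $v_0$ is at most $W_2^2/(2v_0)$, which is typically of order $d$. Hence a polynomially small error at a high noise level forces a polynomially small error at lower levels. This has the following implications.
\begin{enumerate}
\item \textbf{The non-uniform Lipschitz conjecture.} If the target has density at most $M$ with respect to a mixture of $H$ log-concave laws, then $L\lesssim\log d\,\log(dHM)$. Nothing is assumed about the weights, means, covariances, supports or smoothness of the components. The factor $\log H$ is necessary, so the unrestricted conjecture is false (Theorem~\ref{thm:mixture}).
\item \textbf{Accuracy at one noise level suffices.} Suppose the target and the model have Lipschitz scores. If the score error at one level and the consistency loss on the model's own samples add up to $\eta$, then the KL error at a lower level is $O(d\,\eta^{\theta})$. The exponent $\theta>0$ and the constant do not depend on $d$ (Theorem~\ref{thm:consistency}).
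\item \textbf{The price of noisy data.} Suppose the samples carry noise of variance $\rho$ and we want KL error $\varepsilon^2$ at level $1$. For a class of $e^m$ log-concave laws, about $(m/d)(d/\varepsilon^2)^{\rho}$ samples suffice, and this is optimal for $m\le d$ (Theorem~\ref{thm:minimax}).
\end{enumerate}

The proof uses the frequency function method for parabolic equations \citep{agmon1967,poon1996,colding2022}. The closest earlier result is due to \citet{klartagputterman2023}. They proved that a Rayleigh quotient is monotone along the heat flow of a log-concave measure, which makes the $\chi^2$-divergence log-convex; see also \citet{klartagordentlich2025}. However, the $\chi^2$-divergence is typically $e^{\Omega(d)}$ or infinite, so that result does not give polynomial bounds. We work with the \emph{difference of the scores} in place of the density ratio. Its squared norm is only of order $d$, and the nonlinear term in its equation is a bounded multiplier whenever the scores are Lipschitz.

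\paragraph{Paper organization.} Section~\ref{sec:preliminary} fixes the setting and Section~\ref{sec:main} states the results. Section~\ref{sec:analysis} proves the main inequality. Its consequences are proved in the appendix.

\section{Preliminary}\label{sec:preliminary}

\paragraph{The forward process.}
Let $X_v=X_0+B_v$, where $X_0\sim\mu$ and $B$ is an independent Brownian motion, and put $Z=B_v/\sqrt v$. We write $\mu_v$ for the law of $X_v$ and $p_v$ for its density. For a second distribution $\nu$ we write $\nu_v$ and $q_v$. The variance-preserving process of \citet{jiao2025} at time $\tau=v/(1+v)$ has the law of $\sqrt{1-\tau}\,X_v$.

\paragraph{Score functions.}
Let $s_v^\star=\nabla\log p_v$. Tweedie's formulas give
\begin{align}\label{eq:tweedie}
\E[Z\mid X_v=x]=-\sqrt v\,s_v^\star(x),\qquad
\Sigma_v(x)\coloneqq\mathsf{Cov}(Z\mid X_v=x)=I_d+v\nabla s_v^\star(x).
\end{align}
For a vector field $s=s_v(x)$ with Jacobian $(\nabla s)_{ij}=\partial_js_i$, define the \emph{consistency residual}
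\begin{align}\label{eq:residual}
\cR[s]\coloneqq\partial_vs-\tfrac12\Delta s-(\nabla s)s.
\end{align}
Since $\partial_vp_v=\frac12\Delta p_v$, every true score satisfies $\cR[s^\star]=0$. For two distributions we set
$$\KL(v)\coloneqq\KL(\mu_v\,\|\,\nu_v),\qquad \cE(v)\coloneqq v\int|\nabla\log p_v-\nabla\log q_v|^2\,p_v.$$
The second quantity is the weighted score error used by \citet{jiao2025}. Joint convexity of the KL divergence gives
\begin{align}\label{eq:apriori}
\KL(v)\le W_2^2(\mu,\nu)/(2v).
\end{align}

\paragraph{The reverse process.}
Given a drift $b$ and a starting level $V$, the reverse process is
\begin{align}\label{eq:reverse}
\dd Y_r=b_{V-r}(Y_r)\,\dd r+\dd W_r,\qquad Y_0\sim\mu_V.
\end{align}
We call $Y_{V-v}$ its state at level $v$. For $b=s^\star$ it is the time reversal of the forward process. DDPM is a discretization of \eqref{eq:reverse}.

\paragraph{Notation.}
Throughout, $d\ge2$, and $c,C>0$ are universal constants whose values may change. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_\op$ for the spectral norm. The squared Hellinger distance is $\Hel^2(p,q)=1-\int\sqrt{pq}$. A function of $(v,x)$ is \emph{tame} if it is smooth and it and all its derivatives grow at most polynomially in $x$, locally uniformly in $v$. The function $\log p_v$ is always tame. Indeed, its derivatives are polynomials in $v^{-1/2}$ and the conditional moments of $Z$, and $\E[e^{|Z|^2/2}\mid X_v=x]\le2e^{(|x|+R)^2/(2v)}$ when $R$ is a median of $|X_0|$.

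\section{Main theory}\label{sec:main}

\subsection{Assumptions}
We use one global and one non-uniform notion of regularity.

\begin{definition}[Regularity]\label{def:regular}
Let $L\ge1$. A distribution is \emph{$L$-regular above level $v_0$} if it has finite moments of all orders and $\Sigma_v(x)\preceq LI_d$ for all $v\ge v_0$ and $x\in\R^d$.
\end{definition}
By \eqref{eq:tweedie}, regularity gives
\begin{align}\label{eq:hessian}
-I_d\preceq v\nabla s^\star_v\preceq(L-1)I_d.
\end{align}

\begin{example}
Every log-concave distribution, degenerate or not, is $1$-regular above every level, because $p_v$ is log-concave. This includes all Gaussians, point masses and uniform laws on convex bodies.
\end{example}

\begin{example}
A distribution on $\{\pm1\}^d$ whose exponential tilts all have covariance at most $\lambda I_d$ is $\max\{1,\lambda/v_0\}$-regular above level $v_0$, because its posteriors are exponential tilts.
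\end{example}

\begin{definition}[Non-uniform Lipschitz constant]\label{def:nonuniform}
Let $L_v(\delta)$ be the least $L\ge1$ with $\PP(\Sigma_v(X_v)\preceq LI_d)\ge1-\delta$.
\end{definition}
The constant of \citet{jiao2025} is defined through $\|\Sigma_v-I_d\|_\op$ and differs from $\sup_vL_v(d^{-4})$ by at most $1$.

The next assumption is used only in Theorem~\ref{thm:consistency}. It describes a model fitted to data at one level, normalized to be $1$, and run down to a level $v_*\in(0,1)$.

\begin{assumption}\label{assu:model}
The model $s$ is a tame vector field on $[v_*/2,1]\times\R^d$ with $v\|\nabla s_v\|_\op\le L$. Let $\widehat\mu_v$ be the law at level $v$ of \eqref{eq:reverse} with $b=s$ and $V=1$. For some $\eta\in(0,1]$,
\begin{align}\label{eq:loss}
\E_{\mu_1}|s_1-s_1^\star|^2+\int_{v_*/2}^1\E_{\widehat\mu_v}\Big[\,|\cR[s]|^2+|\nabla s-(\nabla s)^\top|^2\Big]\dd v\le\eta.
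\end{align}
\end{assumption}
The first term is the score matching error at one level. The second involves only the model and its own samples, and vanishes for the true score. Neither uses data below level $1$.

\subsection{Theory}\label{sec:theory}

We begin with the inequality on which the applications rest.

\begin{theorem}[Three-level inequality]\label{thm:main}
Let $0<v_0<v_1<v_2$, and let $\mu$ and $\nu$ be $L$-regular above level $v_0$. Put
$\theta=(v_1^L-v_0^L)/(v_2^L-v_0^L)$. Then
\begin{align}
\cE(v_1)&\le(v_1/v_0)^{3L-1}\,\cE(v_0)^{1-\theta}\,\cE(v_2)^\theta,\label{eq:three-score}\\
\KL(v_1)&\le(v_1/v_0)^{3L-1}\,\KL(v_0)^{1-\theta}\,\KL(v_2)^\theta.\label{eq:three-KL}
\end{align}
\end{theorem}

The data processing inequality says that $\KL(v_2)\le\KL(v_1)$. Inequalities \eqref{eq:three-KL} and \eqref{eq:apriori} reverse it, with no dependence on $d$ except through $W_2(\mu,\nu)$. For log-concave laws, the exponent $\theta$ in \eqref{eq:three-KL} cannot be increased, whatever function of the three levels is used as the prefactor (Appendix~\ref{sec:lower}).

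A first consequence is that the KL divergence controls the score error at the same level.

\begin{corollary}\label{cor:reverse}
For log-concave $\mu\ne\nu$ and every $v>0$,
$$\cE(v)\le C\log\Big(3+\frac d{\cE(v)}\Big)\KL(v).$$
In particular, $\cE(v)\le1+C(\log d)\,\KL(v)$.
\end{corollary}
For general Gaussian mixtures, related bounds in terms of the Hellinger distance carry a factor $d$ \citep{saha2020}. The logarithm obtained here leads to the next result.

\begin{theorem}[The non-uniform Lipschitz constant]\label{thm:mixture}
\leavevmode
\begin{itemize}
\item[(a)] Let $\mathcal F$ be a family of log-concave distributions on $\R^d$, let $\overline\mu$ be any mixture of its members, and suppose that $\mu\le M\overline\mu$. Let $H_v=\int\sup_{\nu\in\mathcal F}q_v(x)\,\dd x$, so that $H_v\le|\mathcal F|$. Then for all $v>0$ and $0<\delta\le1/2$, the constant of $\mu$ satisfies
$$L_v(\delta)\le C\log d\;\log(MH_v/\delta).$$
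\item[(b)] For every integer $k$ with $C\le k\le d$, there is a mixture of at most $2^k$ Gaussians with covariance $I_d/16$ such that $\E|X_0|^2\le2d$ and $L_v(c/k)\ge ck$ for some $v\in[1/16,50]$.
\end{itemize}
\end{theorem}

Part (a) covers Gaussian mixtures with arbitrary covariances, uniform laws on unions of convex bodies, and any of these conditioned on an event of probability at least $1/M$. Theorem~1 of \citet{jiao2025} bounds the total variation error of $T$-step DDPM by $C\sqrt d\min\{\sqrt d,L\}\log^2T/T+C\varepsilon_{\mathsf{score}}\log^{1/2}T$. It assumes their schedule, a second moment polynomial in $T$, and averaged score error $\varepsilon_{\mathsf{score}}$. For $|\mathcal F|=H$, part (a) turns this into
$$\mathsf{TV}\lesssim\frac{\sqrt d\,\log d\,\log(dHM)\log^2T}{T}+\varepsilon_{\mathsf{score}}\log^{1/2}T.$$

Part (b) with $k=d$ disproves their conjecture. Its mechanism, the sudden collapse of the posterior onto one codeword, is familiar from \citet{biroli2024} and \citet{xun2026}. Part (a) rests on the fact that no such collapse occurs between two log-concave components. For earlier work on the levels at which strongly log-concave components separate, see \citet{lichen2024}.

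We next turn to learned models, which need not be the score of any distribution.

\begin{theorem}[Extrapolation from one level]\label{thm:consistency}
Let $\mu$ be $L$-regular above level $v_*/2$, and let Assumption~\ref{assu:model} hold. With $K=(2/v_*)^{CL}$,
$$\KL(\widehat\mu_{v_*}\,\|\,\mu_{v_*})\le K\,d\,\eta^{1/K}.$$
\end{theorem}
For fixed $L$ and $v_*$, a loss that is polynomially small in $d/\varepsilon$ therefore gives KL error $\varepsilon^2$ below the noise level of the data.

Finally, we determine the statistical cost of noisy data. For $\kappa\ge1$, let $\mathcal P_\kappa$ be the set of log-concave laws on $\R^d$ with $\mathsf{Cov}(X_0)\preceq\kappa I_d$ and $|\E X_0|^2\le\kappa d$.

\begin{theorem}[The price of noisy data]\label{thm:minimax}
Let $\rho>1$.
\begin{itemize}
\item[(a)] If $\mu,\nu\in\mathcal P_\kappa$ and $\Hel^2(\mu_\rho,\nu_\rho)\le h$ for some $h\in(0,1/50]$, then
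\begin{align}\label{eq:blackbox}
\KL(\mu_1\,\|\,\nu_1)\le\big(\kappa\log(d/h)\big)^C\,d\,(h/d)^{1/\rho}.
\end{align}
Consequently, let $\mu\in\mathcal C\subset\mathcal P_\kappa$ with $|\mathcal C|\le e^m$ and $m\ge1$. Given $n\ge100m$ samples from $\mu_\rho$, the maximum likelihood estimate $\widehat\nu\in\mathcal C$ satisfies, with probability at least $1-e^{-m}$,
$$\KL(\mu_1\,\|\,\widehat\nu_1)\le\big(\kappa\log(nd)\big)^C\,d\,\Big(\frac m{nd}\Big)^{1/\rho}.$$
\item[(b)] For integers $16\le m\le\min\{d,n\}$, there is a class $\mathcal C\subset\mathcal P_{\log(nd)}$ with $|\mathcal C|\le e^m$ and the following property. For every estimator $\widehat p$ based on $n$ samples from $\mu_\rho$, there is $\mu\in\mathcal C$ such that, with probability at least $1/2$,
$$\KL(\mu_1\,\|\,\widehat p)\ge\Hel^2(\mu_1,\widehat p)\ge c\min\Big\{1,\ \frac{d}{\log^4(nd)}\Big(\frac m{nd}\Big)^{1/\rho}\Big\}.$$
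\end{itemize}
\end{theorem}
In fixed dimension, polynomial deconvolution rates for very smooth densities follow from Fourier methods \citep[see, e.g.,][]{comte2013}. The content of Theorem~\ref{thm:minimax} is the dependence on $d$. Without regularity, the parity example shows that even a class with two members can need $\exp(d^{1/2-o(1)})$ samples at $\rho=2$. \citet{daras2025} studied the value of noisy samples for Gaussian mixtures with few components.

\section{Analysis}\label{sec:analysis}
We prove Theorem~\ref{thm:main} in three steps. Step~1 allows a general drift, because it is reused in Appendix~\ref{sec:consistency}.

\paragraph{Step 1. differentiating along a reverse process.}
Let $b$ be a tame drift that is Lipschitz in $x$. Define
$$\cD=\partial_v-\tfrac12\Delta-b\cdot\nabla,\qquad \cA=\Delta+b\cdot\nabla,\qquad \dv_bF=\dv F+b\cdot F,$$
where $\cD$ and $\cA$ act on vector fields coordinatewise. Let $\E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the expectation, inner product and $L^2$ norm under the law of \eqref{eq:reverse} at level $v$. This law has all moments, so It\^o's formula gives
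\begin{align}\label{eq:ito}
\frac{\dd}{\dd v}\E\phi=\E\,\cD\phi\qquad\text{for every tame }\phi.
\end{align}
For a tame vector field $u$, put
$$g=\cD u,\qquad \cI=\|u\|^2,\qquad S=\|\nabla u\|^2,\qquad Q=\E\sum_i(\nabla u_i)^\top(\nabla b)\nabla u_i.$$
We have $\cD(\phi^2)=2\phi\,\cD\phi-|\nabla\phi|^2$ and $\cD\partial_ju_i=\partial_jg_i+\sum_k\partial_jb_k\,\partial_ku_i$. Hence \eqref{eq:ito} yields
\begin{align}
\cI'&=-S+2\langle u,g\rangle,\label{eq:dI}\\
S'&=-\|\nabla^2u\|^2+2\langle\nabla u,\nabla g\rangle+2Q.\label{eq:dS}
\end{align}
Consider the vector fields
$$F_1=(\nabla u)^\top u,\qquad F_2=(\nabla u)^\top g,\qquad F_3=\tfrac12\nabla|\nabla u|^2-(\nabla u)^\top\cA u.$$
The product rule and Bochner's identity $\frac12\cA|\nabla\phi|^2=|\nabla^2\phi|^2+\nabla\phi\cdot\nabla\cA\phi-(\nabla\phi)^\top(\nabla b)\nabla\phi$ give
\begin{subequations}\label{eq:div}
\begin{align}
\E\dv_bF_1&=S+\langle u,\cA u\rangle,\\
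\E\dv_bF_2&=\langle\nabla u,\nabla g\rangle+\langle g,\cA u\rangle,\\
\E\dv_bF_3&=\|\nabla^2u\|^2-Q-\|\cA u\|^2.
\end{align}
\end{subequations}

\paragraph{Step 2. controlling the frequency of the score error.}
Take $b=s^\star$, so that expectations are under $p_v$. Let
$$f=\log(p_v/q_v),\qquad s=\nabla\log q_v,\qquad u=\nabla f=s^\star-s.$$
Then $\cE=v\cI$. We may assume that $\mu\ne\nu$. Gaussian convolution is injective, so $\cI>0$ at every level.

Subtract $\cR[s]=0$ from $\cR[s^\star]=0$ and use $(\nabla s^\star)s^\star-(\nabla s)s=(\nabla u)s^\star+(\nabla s)u$. This gives
\begin{align}\label{eq:linear}
g=\cD u=(\nabla s)\,u.
\end{align}
So $u$ solves a linear equation with a bounded zeroth-order coefficient, however large $u$ is. By \eqref{eq:hessian},
\begin{align}\label{eq:bounds}
\|g\|^2\le\frac{L^2}{v^2}\cI,\qquad -\frac1v\cI\le\langle u,g\rangle\le\frac{L-1}v\cI,\qquad Q\le\frac{L-1}vS.
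\end{align}
In this setting, \eqref{eq:dI} is the known formula for the derivative of the relative Fisher information \citep{wibisono2025}.

Since $p_v\dv_{s^\star}F=\dv(p_vF)$, all three expressions in \eqref{eq:div} vanish. Thus \eqref{eq:dS} becomes
$$S'=-\|\cA u\|^2-2\langle\cA u,g\rangle+Q.$$
Define the \emph{frequency} $N=S/\cI$, and let $\zeta=\cA u+Nu$. Since $\langle u,\cA u\rangle=-S$, we have $\|\zeta\|^2=\|\cA u\|^2-NS$. Therefore
$$\cI N'=S'-N\cI'=-\|\zeta\|^2-2\langle\zeta,g\rangle+Q\le\|g\|^2+Q.$$
Together with \eqref{eq:bounds}, this gives
\begin{align}\label{eq:frequency}
N'\le\frac{L-1}vN+\frac{L^2}{v^2}.
\end{align}

\paragraph{Step 3. integrating the frequency bound.}
Inequality \eqref{eq:frequency} says that $v^{1-L}(N+L/v)$ is nonincreasing. So an antiderivative $\Gamma$ of $N+L/v$ is a concave function of $v^L$. As $v_1^L=(1-\theta)v_0^L+\theta v_2^L$,
$$\Gamma(v_1)\ge(1-\theta)\Gamma(v_0)+\theta\,\Gamma(v_2).$$
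Let $\psi=\log\cE+\Gamma$. By \eqref{eq:dI} and \eqref{eq:bounds},
$$\psi'=\frac{1+L}v+\frac{2\langle u,g\rangle}{\cI}\in\Big[0,\frac{3L-1}v\Big].$$
It follows that
\begin{align*}
\log\frac{\cE(v_1)}{\cE(v_0)^{1-\theta}\cE(v_2)^\theta}
&\le(1-\theta)\big(\psi(v_1)-\psi(v_0)\big)-\theta\big(\psi(v_2)-\psi(v_1)\big)
\le(3L-1)\log\frac{v_1}{v_0},
\end{align*}
which is \eqref{eq:three-score}.

The heat equation also gives
\begin{align}\label{eq:Df}
\cD f=-\tfrac12|u|^2.
\end{align}
Hence $\KL'=-\cI/2$ by \eqref{eq:ito}. Since $\KL(v)\to0$ as $v\to\infty$ by \eqref{eq:apriori},
\begin{align}\label{eq:debruijn}
\KL(v)=\frac12\int_1^\infty\cE(tv)\,\frac{\dd t}t.
\end{align}
The exponent and the prefactor in \eqref{eq:three-score} do not change when all three levels are multiplied by $t\ge1$. Integrating against $\dd t/t$ and applying H\"older's inequality proves \eqref{eq:three-KL}. \qed

\section{Discussion}
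Lipschitz scores link the errors at different noise levels with constants that do not depend on the dimension. This explains why mixtures of arbitrary log-concave laws are as easy for DDPM as spherical Gaussian mixtures, up to logarithms. It also shows that, at a fixed ratio of noise levels, noisy training data cost only a polynomial factor.

Several questions remain open. Theorems~\ref{thm:main} and~\ref{thm:consistency} need a global bound on $\Sigma_v$, and their exponents decay exponentially in $L$. The exponent in Theorem~\ref{thm:consistency} is not optimized, and that theorem concerns the continuous-time sampler. Theorems~\ref{thm:consistency} and~\ref{thm:minimax} do not address the computational cost of training. We also have not determined whether the factor $\log d$ in Theorem~\ref{thm:mixture}(a) is necessary.

\appendix

\section{Proof of Corollary~\ref{cor:reverse}}
We use the notation of Step~2 with $L=1$. Both $v\nabla s^\star$ and $v\nabla s$ lie between $-I_d$ and $0$, so
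\begin{align}\label{eq:u-lip}
\|\nabla u\|_\op\le1/v,\qquad S\le d/v^2.
\end{align}
By \eqref{eq:dI} and \eqref{eq:bounds}, $(v^2\cI)'\ge-v^2S\ge-d$. Integrating over $[v/2,v]$ gives $\cE(v/2)\le2\cE(v)+d$. Thus $\cE(v/2)\le e^\Lambda\cE(v)$, where $\Lambda=\log(3+d/\cE(v))\ge1$.

Let $1<t\le1+1/\Lambda$, and apply \eqref{eq:three-score} to the levels $v/2$, $v$ and $tv$. Here $1/\theta=1+2(t-1)\le3$, so
$$\cE(tv)\ge4^{-3}\,\cE(v)\Big(\frac{\cE(v)}{\cE(v/2)}\Big)^{2(t-1)}\ge4^{-3}e^{-2}\,\cE(v).$$
Now \eqref{eq:debruijn} gives $\KL(v)\ge c\,\cE(v)/\Lambda$. The second assertion follows by considering $\cE(v)\le1$ and $\cE(v)>1$ separately. \qed

\section{Proof of Theorem~\ref{thm:mixture}}

\subsection{Scores on the overlap of two components}
The following lemma says that two log-concave laws have nearly equal scores wherever both have appreciable mass.

\begin{lemma}\label{lem:overlap}
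Let $A=C_0\log d$ for a large universal constant $C_0$. For all log-concave $\mu,\nu$ and all $v>0$,
$$\int\sqrt{p_vq_v}\,\exp\Big(\frac vA\,|\nabla\log p_v-\nabla\log q_v|^2\Big)\le C.$$
\end{lemma}

\begin{proof}
Let $f_v$ and $u_v$ be as in Step~2. Run \eqref{eq:reverse} with $b=s^\star$ and $V=2v$ for time $v$, and set
$$G=\Big(\int_0^v|u_{2v-r}(Y_r)|^2\dd r\Big)^{1/2},\qquad U=\sqrt v\,|u_v(Y_v)|,\qquad \mathcal M=\int_0^vu_{2v-r}(Y_r)\cdot\dd W_r.$$
By \eqref{eq:Df} and It\^o's formula, $f_v(Y_v)=f_{2v}(Y_0)+\mathcal M+G^2/2$. The integral in the lemma equals $\E\,e^{-f_v(Y_v)/2+U^2/A}$, and $\E\,e^{-f_{2v}(Y_0)/2}\le1$. Writing $\E_y$ for expectation given $Y_0=y$, it therefore suffices to prove
\begin{align}\label{eq:goal}
\E_y\,e^{-\mathcal M/2-G^2/4+U^2/A}\le C\qquad\text{for every }y.
\end{align}

We first compare the second moments of $U$ and $G$. Given $X_{2v}=y$, the vector $X_v$ has the law of $(X^y+y)/2+\sqrt{v/2}\,Z'$. Here $X^y$ follows the posterior of $X_0$, which is log-concave, and $Z'$ is an independent standard Gaussian. So under $\mu$ and under $\nu$, this conditional law is a log-concave law observed at level $v/2$. The log-ratio of the two conditional densities is $f_v-f_{2v}(y)$. Their KL divergence is therefore $k\coloneqq\E_yG^2/2$, and their score error is $\E_yU^2/2$. Corollary~\ref{cor:reverse} gives
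\begin{align}\label{eq:compare}
\E_yU^2\le2+Ck\log d.
\end{align}

Next, $U$ and $G$ concentrate. Since $\nabla s^\star\preceq0$, shifting $W$ by a Cameron--Martin path of norm $a$ moves each $Y_r$ by at most $a\sqrt v$. By \eqref{eq:u-lip}, $G$ and $U$ are then $1$-Lipschitz functions of $W$. After centering, both are subgaussian with variance proxy $1$. In particular, $\overline G=\E_yG$ satisfies $\overline G^2\ge2k-1$. Splitting on the event $\{G\ge\overline G/2\}$ gives
$$\E_y\,e^{-3G^2/8}\le e^{-3\overline G^2/32}+e^{-\overline G^2/8}\le3e^{-k/6}.$$
For $A\ge48$ we also have
$$\E_y\,e^{6U^2/A}\le e^{12\,\E_yU^2/A}\,\E_y\,e^{(U-\E_yU)^2/4}\le\sqrt2\,e^{12\,\E_yU^2/A}.$$
By \eqref{eq:compare}, the product of these two bounds is at most $C$ when $C_0$ is large.

Finally, write the integrand in \eqref{eq:goal} as
$$e^{-\mathcal M/2-3G^2/16}\cdot e^{-G^2/16}\cdot e^{U^2/A},$$
and apply H\"older's inequality with exponents $3/2$, $6$ and $6$. The $3/2$ power of the first factor is $e^{-3\mathcal M/4-9G^2/32}$. It is a stochastic exponential, so its mean is at most $1$. This proves \eqref{eq:goal}.
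\end{proof}

\subsection{Proof of part (a)}
Fix $v$. Write $\overline\mu=\int\nu_i\,\lambda(\dd i)$. Let $q_i$, $\overline p$ and $p$ be the densities at level $v$ of $\nu_i$, $\overline\mu$ and $\mu$, so that $p\le M\overline p$. Define
$$\Psi(x)=\iint\frac{q_i(x)q_j(x)}{\overline p(x)^2}\exp\Big(\frac vA|\nabla\log q_i(x)-\nabla\log q_j(x)|^2\Big)\lambda(\dd i)\lambda(\dd j).$$
Put $H'=3MH_v/\delta$ and $\mathcal B=\{\sup_iq_i\le H'\overline p\}$. Then $\int_{\mathcal B^{\rm c}}\overline p\le H_v/H'$. On $\mathcal B$ we have $q_iq_j/\overline p\le H'\sqrt{q_iq_j}$, so Lemma~\ref{lem:overlap} gives $\int_{\mathcal B}\Psi\,\overline p\le CH'$. By Markov's inequality, with probability at least $1-\delta$ over $x\sim p$,
\begin{align}\label{eq:good}
x\in\mathcal B,\qquad\Psi(x)\le3CMH'/\delta,\qquad\overline p(x)/p(x)\le3/\delta.
\end{align}

Fix such an $x$ and a unit vector $e$. Let $Z,Z'$ be independent draws of the noise given $X_v=x$ under the prior $\overline\mu$, and let $i,j$ be their component labels. Given the labels, $Z$ and $Z'$ are $1$-strongly log-concave, with means $m_i=-\sqrt v\,\nabla\log q_i(x)$ and $m_j=-\sqrt v\,\nabla\log q_j(x)$. So $\xi=e\cdot(Z-m_i-Z'+m_j)$ is subgaussian with variance proxy $2$, and the conditional mean of $\exp(\xi^2/8)$ is at most $\sqrt2$. Since $(e\cdot(Z-Z'))^2\le2\xi^2+2|m_i-m_j|^2$ and $A\ge8$,
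$$\E\exp\big((e\cdot(Z-Z'))^2/(2A)\big)\le\sqrt2\,\Psi(x).$$

The posterior under $\mu$ has density at most $M\overline p(x)/p(x)$ with respect to the posterior under $\overline\mu$. Under the former, $(e\cdot(Z-Z'))^2$ has mean $2e^\top\Sigma_v(x)e$. Jensen's inequality and \eqref{eq:good} now give
$$e^\top\Sigma_v(x)e\le A\log\Big(\sqrt2\,\Psi(x)\,\big(M\overline p(x)/p(x)\big)^2\Big)\le CA\log(MH_v/\delta).$$
The event \eqref{eq:good} does not depend on $e$, so this proves part (a). \qed

\subsection{Proof of part (b)}
By the Gilbert--Varshamov bound, there is a code $\mathcal X\subset\{\pm1\}^k$ with at least $e^{k/8}$ words and pairwise inner products at most $k/2$. Let $X_0$ be uniform on $\mathcal X$. Observe $tX_0+B_t$, which is equivalent to observing level $v=1/t$. Let $w_t(x)$ be the posterior weights and $a_t$ the posterior mean. The filtering equation is $\dd w_t(x)=w_t(x)(x-a_t)\cdot\dd W_t$.

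Choose a smooth $\phi:[0,1]\to[0,1]$ equal to $0$ on $[0,1/2]$ and to $1$ on $[3/4,1]$. Put
$$\Phi(t)=\E\sum_x\phi(w_t(x)),\qquad\Omega_t=\{1/2<\max_xw_t(x)<3/4\}.$$
Since $|x-a_t|^2\le4k$, It\^o's formula gives $\Phi'(t)\le Ck\,\PP(\Omega_t)$.

The mutual information at time $t$ is at most $tk/2$. So Fano's inequality gives $\E\max_xw_t(x)\le(tk/2+\log2)/(k/8)$, and $\Phi(1/50)\le1/4$ for large $k$. At $t=8$, the observations from two distinct words have Hellinger affinity at most $e^{-k}$. Hence $\E[1-w_8(X_0)]\le2^ke^{-k}$ and $\Phi(8)\ge3/4$. It follows that $\PP(\Omega_t)\ge c/k$ for some $t\in[1/50,8]$.

On $\Omega_t$, let $x$ be the heaviest word. Under the posterior, $x\cdot X_0/\sqrt k$ equals $\sqrt k$ with probability in $(1/2,3/4)$ and is otherwise at most $\sqrt k/2$. Its variance is at least $3k/64$, so $\|\Sigma_{1/t}\|_\op\ge3tk/64$.

Embed the code in $\R^d$ and convolve with $\cN(0,I_d/16)$. The new law at level $v=1/t-1/16$ equals the old law at level $1/t$. By \eqref{eq:tweedie}, $\Sigma-I_d$ is multiplied by $vt\ge1/2$. Decreasing $c$ gives the claim. \qed

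\section{Proof of Theorem~\ref{thm:consistency}}\label{sec:consistency}
We apply Step~1 with $b=s$ and $u=s^\star-s$, so all expectations are under $\widehat\mu_v$. The expressions in \eqref{eq:div} no longer vanish, because $s$ is not the score of $\widehat\mu_v$. The next lemma shows that they are small. We abbreviate $\cR=\cR[s]$.

\begin{lemma}\label{lem:stein}
For every $v\in[v_*/2,1]$ and every tame vector field $F$, we have $|\E\dv_sF|\le\sqrt{3\eta}\,\|F\|$.
\end{lemma}

\begin{proof}
All integrals run over $r\in[0,1-v]$, with integrands evaluated at level $1-r$ and position $Y_r$. For $z\in\R^d$, the path $Y-z$ has initial density $p_1(\cdot+z)$ and drift $s(\cdot+z)$. Put $D_z=s(\cdot+z)-s$, which is bounded. By Girsanov's theorem, the law of $Y-z$ has density
$$\frac{p_1(Y_0+z)}{p_1(Y_0)}\exp\Big(\int D_z\cdot\dd W-\frac12\int|D_z|^2\dd r\Big)$$
with respect to the law of $Y$. Differentiate $\E F_i(Y_{1-v}-z)$ in $z_i$ at $z=0$ and sum over $i$. This gives
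$$-\E\dv F=\E\Big[F(Y_{1-v})\cdot\Big(s_1^\star(Y_0)+\int(\nabla s)^\top\dd W\Big)\Big].$$
By It\^o's formula and \eqref{eq:residual}, $s_v(Y_{1-v})=s_1(Y_0)+\int(\nabla s)\,\dd W-\int\cR\,\dd r$. Hence $\E\dv_sF=-\E[F(Y_{1-v})\cdot\Xi]$, where
$$\Xi=u_1(Y_0)+\int\cR\,\dd r+\int\big((\nabla s)^\top-\nabla s\big)\dd W.$$
By \eqref{eq:loss} and the It\^o isometry, $\E|\Xi|^2\le3\eta$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\paragraph{A perturbed frequency bound.}
Set
$$\beta=2L/v,\qquad J=\cI+3d\eta,\qquad N=S/J,\qquad\zeta=\cA u+Nu.$$
Then $\|\nabla u\|_\op\le\beta$, $|\nabla u|\le\sqrt d\,\beta$ and $|Q|\le\beta S$. In place of \eqref{eq:linear} we now have $g=(\nabla s^\star)u-\cR$, so
\begin{align}\label{eq:g}
\|g\|\le\beta\sqrt J+\|\cR\|.
\end{align}
Apply Lemma~\ref{lem:stein} to $F_1,F_2,F_3$ and use $3d\eta\le J$. By \eqref{eq:div},
\begin{align*}
|S+\langle u,\cA u\rangle|&\le\beta J,\\
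|\langle\nabla u,\nabla g\rangle+\langle g,\cA u\rangle|&\le\beta\sqrt J\,\|g\|,\\
\big|\,\|\nabla^2u\|^2-Q-\|\cA u\|^2\big|&\le\beta\sqrt J\,\big(\|\nabla^2u\|+\|\cA u\|\big).
\end{align*}
The third line implies $\|\nabla^2u\|^2\ge\|\cA u\|^2-\beta S-2\beta\sqrt J\,\|\cA u\|$; this is trivial when $\|\nabla^2u\|\ge\|\cA u\|$. Inserting it and the second line into \eqref{eq:dS} gives
$$S'\le-\|\cA u\|^2-2\langle\cA u,g\rangle+3\beta S+2\beta\sqrt J\,\big(\|\cA u\|+\|g\|\big).$$
The first line and $\cI\le J$ give $\|\zeta\|^2\le\|\cA u\|^2-NS+2\beta S$. Also $\|\cA u\|\le\|\zeta\|+N\sqrt J$. Since $JN'=S'+NS-2N\langle u,g\rangle$, we obtain
\begin{align*}
JN'&\le-\|\zeta\|^2+2\|\zeta\|\big(\|g\|+\beta\sqrt J\big)+7\beta S+2\beta\sqrt J\,\|g\|
\le7\beta S+2\big(\|g\|+\beta\sqrt J\big)^2.
\end{align*}
Let $\epsilon(v)=\|\cR\|/\sqrt J$. By \eqref{eq:loss}, $\int_{v_*/2}^1\epsilon^2\,\dd v\le1$. The last display, \eqref{eq:dI} and \eqref{eq:g} give
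\begin{align}\label{eq:perturbed}
N'\le7\beta N+16\beta^2+4\epsilon^2,\qquad\big|(\log J)'+N\big|\le2\beta+2\epsilon.
\end{align}

\paragraph{Integration.}
Let $K_1=(2/v_*)^{C_1L}$ for a large universal constant $C_1$. We have $J(1)\le4d\eta$ and $S\le d\beta^2$. So the second bound in \eqref{eq:perturbed} and Gr\"onwall's inequality give $J\le K_1d$ on $[v_*/2,1]$. Put
$$x=\int_{v_*}^1N\,\dd v,\qquad y=\int_{v_*/2}^{v_*}N\,\dd v.$$
Since $J(1)\ge d\eta$, integrating the same bound gives $x+y\le\log(K_1^2/\eta)$.

The first bound in \eqref{eq:perturbed} gives $N(v')\le K_1(N(v)+1)$ whenever $v\le v'$. Averaging over $v\in[v_*/2,v_*]$ and integrating over $v'\in[v_*,1]$, we get $x\le K_1^2(y+1)$. Consequently,
$$x\le(1-\theta)\big(\log(K_1^2/\eta)+1\big),\qquad\theta=\frac1{1+K_1^2}.$$
For $v\in[v_*,1]$ it follows that $\cI(v)\le K_1J(1)e^x\le4eK_1^3\,d\,\eta^\theta$. The model's reverse process and the true one both start from $\mu_1$. So Girsanov's theorem gives $\KL(\widehat\mu_{v_*}\|\mu_{v_*})\le\frac12\int_{v_*}^1\cI\,\dd v$, which proves the theorem. \qed

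\section{Proof of Theorem~\ref{thm:minimax}(a)}
We first pass from the Hellinger distance to the KL divergence.

\begin{lemma}\label{lem:hellinger}
If $\mu,\nu\in\mathcal P_\kappa$, $\rho\ge1$ and $\Hel^2(\mu_\rho,\nu_\rho)\le h\le1/50$, then $\KL(\rho)\le h\,(\kappa\log(d/h))^C$.
\end{lemma}

\begin{proof}
Scaling by $\rho^{-1/2}$ preserves $\mathcal P_\kappa$, so we may take $\rho=1$. Let $f=\log(p_1/q_1)$ and $u=\nabla f$. All expectations and $L^k$ norms are under $p_1$.

By \citet[Theorem~1.2]{klartag2023}, a log-concave law has Poincar\'e constant at most $C\|\mathsf{Cov}\|_\op\log d$. So $p_1$ has Poincar\'e constant $P\le C\kappa\log d$. We use the standard consequence
\begin{align}\label{eq:poincare}
\|\phi-\E\phi\|_k\le Ck\sqrt P\,\|\nabla\phi\|_k,\qquad k\ge2.
\end{align}
Since $\E(1-e^{-f/2})^2\le2h$, we have $\PP(f>1)\le13h\le1/2$. Chebyshev's inequality then gives
$$\KL(1)=\E f\le1+\sqrt{2\,\mathsf{Var}f}\le1+\sqrt{2P\,\cE(1)}.$$
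Together with Corollary~\ref{cor:reverse}, this shows that $\KL(1)$ and $\cE(1)$ are at most $C\kappa\log^3d$.

The function $|u|$ is $1$-Lipschitz by \eqref{eq:u-lip}. Take $k=\log(1/h)$, and apply \eqref{eq:poincare} first to $|u|$ and then to $f$. This gives $\|f\|_k\le(\kappa\log(d/h))^C$.

Finally, $\KL(1)=\E[f-1+e^{-f}]$. On $\{f\le1\}$ the integrand is at most $C(1-e^{-f/2})^2$, which contributes at most $Ch$. On $\{f>1\}$ it is at most $f$, which contributes at most $\|f\|_k(13h)^{1-1/k}\le Ch\|f\|_k$.
\end{proof}

Let $\ell=\log(d/h)>4$, and apply \eqref{eq:three-KL} to the levels $1/\ell$, $1$ and $\rho$. Since $W_2^2(\mu,\nu)\le8\kappa d$, \eqref{eq:apriori} gives $\KL(1/\ell)\le4\kappa d\ell$. With Lemma~\ref{lem:hellinger},
$$\KL(1)\le\ell^2(4\kappa d\ell)^{1-\theta}\big(h(\kappa\ell)^C\big)^\theta\le(\kappa\ell)^{C}\,d\,(h/d)^\theta.$$
Here $\theta\ge(1-1/\ell)/\rho$, so $(h/d)^\theta\le e\,(h/d)^{1/\rho}$. This proves \eqref{eq:blackbox}.

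Now take $h=2m/n$, and consider $\nu\in\mathcal C$ with $\Hel^2(\mu_\rho,\nu_\rho)>h$. The square root of the likelihood ratio of $\nu$ to $\mu$ has mean at most $(1-h)^n\le e^{-2m}$. By Markov's inequality and a union bound, no such $\nu$ maximizes the likelihood, except with probability $e^{-m}$. Applying \eqref{eq:blackbox} to $\widehat\nu$ finishes the proof. \qed

\section{Proof of lower bound (Theorem~\ref{thm:minimax}(b))}\label{sec:lower}
Let $\varphi_\ell$ be the density of $\cN(0,\ell)$. For $0<a\le1/2$ and $\omega>0$, consider the densities
$$\pi_\pm(x)=\varphi_\ell(x)\,(1\pm a\sin\omega x).$$
They have second moment $\ell$, and $-(\log\pi_\pm)''\ge1/\ell-2a\omega^2$. So they are log-concave if $2a\omega^2\ell\le1$. At level $v$ they become
\begin{align}\label{eq:wave}
\varphi_{\ell+v}(x)\Big(1\pm a_v\sin\frac{\omega\ell x}{\ell+v}\Big),\qquad a_v^2=a^2e^{-\omega^2\gamma(v)},\qquad\gamma(v)=\frac{v\ell}{v+\ell}.
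\end{align}

Choose
$$\ell=\log(nd),\qquad a=\frac1{8\ell^2},\qquad\omega^2=\frac{\log(nd/m)}{\gamma(\rho)}.$$
Since $1/2\le\gamma(\rho)\le\ell$, we have $1/\ell\le\omega^2\le2\ell$, and $\pi_\pm$ are log-concave. Since $\gamma(1)/\gamma(\rho)\le1/\rho+1/\ell$,
$$a_\rho^2=a^2\frac m{nd},\qquad a_1^2\ge\frac{a^2}e\Big(\frac m{nd}\Big)^{1/\rho}.$$
At level $1$, the squared sine in \eqref{eq:wave} has Gaussian mean $\frac12(1-e^{-2\omega^2\ell^2/(\ell+1)})\ge1/4$. Hence the two densities have Hellinger affinity at most $1-a_1^2/8$.

Form $m$ disjoint blocks of $\lfloor d/m\rfloor$ coordinates. Take a code in $\{\pm1\}^m$ with at least $e^{m/8}$ words and pairwise Hamming distances at least $m/4$. Each word defines a product law, which uses $\pi_+$ or $\pi_-$ on each block according to the word, and $\varphi_\ell$ on the remaining coordinates. These laws form a class $\mathcal C\subset\mathcal P_\ell$ with $|\mathcal C|\le e^m$.

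Two members differ in at least $d/8$ coordinates. So their squared Hellinger distance at level $1$ is at least $1-e^{-da_1^2/64}$. On the other hand, $n$ samples at level $\rho$ have KL divergence at most $nd\,a_\rho^2\le m/64$ from $n$ samples of $\cN(0,(\ell+\rho)I_d)$. By Fano's inequality, every test for the word has worst-case error at least
$$1-\frac{m/64+\log2}{m/8}\ge\frac12.$$
Applying this to the test that picks the member nearest to $\widehat p$ in Hellinger distance proves part (b). \qed

\paragraph{Optimality of the exponent in \eqref{eq:three-KL}.}
Fix $\ell$ and the three levels, take $a=1/(2\omega^2\ell)$, and let $\omega\to\infty$. By \eqref{eq:wave}, the log-concave pair $\pi_\pm$ has $\KL(v)\asymp a^2e^{-\omega^2\gamma(v)}$. If \eqref{eq:three-KL} holds with exponent $\theta'$ and a prefactor depending only on the levels, then $\gamma(v_1)\ge(1-\theta')\gamma(v_0)+\theta'\gamma(v_2)$. Letting $\ell\to\infty$ gives $\theta'\le(v_1-v_0)/(v_2-v_0)$.

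\end{document}
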